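# Support Vector Machines When the Class Probability Reaches Zero or One

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin (1999) bounded the rate at which the support vector machine (SVM) with squared hinge loss and a tensor product Sobolev kernel of order $m$ approaches $2p-1$, where $p$ is the conditional class probability. He assumed $0<p<1$. He conjectured that this assumption can be dropped and that his sup norm bound can be sharpened. We settle both questions. Suppose that $p$ is within $t$ of zero or one with probability $O(t^\kappa)$. If $\kappa>2/(2m-1)$, then Lin's $L_2$ bound remains valid, and the SVM attains the minimax sup norm rate, which is polynomially faster than his bound. In every dimension $d\ge2$ this threshold is sharp. Below it we find the slower rates up to logarithms, and show that no choice of smoothing parameter restores optimality. With no condition on the range of $p$, the SVM can be inconsistent for $2p-1$, and truncating its output leaves a curse of dimensionality.

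## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$. Put $p(x)=\Pr\{Y=1\mid X=x\}$ and $f_0=2p-1$, so that the Bayes rule is $\operatorname{sign}f_0$. Given a reproducing kernel Hilbert space $H$ with roughness penalty $J$, the SVM with $q=2$ is a minimizer $\hat f$ over $H$ of

$$\frac1n\sum_{i=1}^n[(1-y_if(x_i))_+]^2+\lambda J(f).\tag{1}$$

If all labels agree we take $\hat f\equiv y_1$. We write $\tilde f$ for the minimizer of the penalized least squares criterion

$$\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda J(f).\tag{2}$$

Let $H$ be the tensor product Sobolev space of order $m$. Theorem 2.2 of Lin (1999) assumes $p\in H$, $0<p<1$, $\lambda\to0$ and $n^{-1}\lambda^{-3/(2m)-\epsilon}\to0$. It concludes that

$$\int(\hat f-f_0)^2=O_p\big[\lambda+n^{-1}\lambda^{-\frac1{2m}}(\log\tfrac1\lambda)^{d-1}\big],$$

$$\|\hat f-f_0\|_\infty=O_p\big[\lambda^{\frac12-\frac1{4m}-\frac\epsilon4}+n^{-\frac12}\lambda^{-\frac1{2m}-\frac\epsilon4}(\log\tfrac1\lambda)^{d-1}\big].$$

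The proof shows that $|\tilde f|<1$ with high probability, in which case $\hat f=\tilde f$, and then applies the least squares theory published in Lin (2000). The two conjectures mentioned above are Remarks 2.2 and 2.3 of Lin (1999).

Much more is now known about (2). Fischer and Steinwart (2020) gave sup norm rates for general kernels; here their exponent is the same as Lin's. Tuo and Zou (2024) showed that in isotropic Sobolev spaces the smaller parameter $\lambda\asymp n^{-1}\log n$ gives the optimal sup norm rate. Peng (2026) gave a general method for sup norm bounds on least squares estimators. For other convex losses, Kalogridis (2026) obtained rates in tensor product spaces, in regression models whose risk has positive curvature at the target.

These results do not cover (1) when $p$ reaches zero or one, because the risk then becomes flat on one side of the target. In that situation SVMs are known to approach the *set* of risk minimizers in probability; see Steinwart (2003) and Bartlett and Tewari (2007). Excess risk bounds also control the $L_2$ error of $\hat f$ after truncation to $[-1,1]$; see Zhang (2004) and Steinwart and Christmann (2008, Chapter 7). Neither approach determines the rate of $\hat f$ itself or the sup norm rate of its truncation.

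We show that the rate is governed by the size of the *nearly pure region*, where $p$ is close to zero or one. The following inequality takes the place of strong convexity. Let $\pi(b)=\max\{-1,\min(b,1)\}$, and let $\psi_y(b)=-y(1-yb)_+$ be half the derivative of the loss.

**Lemma 1.1** *The function $\psi_y$ is nondecreasing, and $\psi_y(b)=b-y-y(yb-1)_+$. For $|a|\le1$ and real $b$,*

$$[\psi_y(b)-\psi_y(a)](b-a)\ \ge\ [\pi(b)-a](b-a)\ \ge\ |b-a|\min(|b-a|,1-|a|).$$

Proof: The identity is checked separately for $yb\le1$ and $yb>1$. The first inequality holds because $\psi_y'\ge\pi'\ge0$ almost everywhere. The second holds because $\pi'=1$ within distance $1-|a|$ of $a$. ∎

We treat thin nearly pure regions first, then thick ones, and finally arbitrary $p\in H$. The remaining proofs are in the appendix.

## 2 SVMs with a thin nearly pure region

We use the setting and the kernel of Lin (1999). For an integer $m\ge1$, give $H^m([0,1])$ the inner product

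$$\langle f,g\rangle=\sum_{\nu=0}^{m-1}\int f^{(\nu)}\int g^{(\nu)}+\int f^{(m)}g^{(m)}.$$

Let $H=\bigotimes^dH^m$, with norm $\|\cdot\|$. Constants are not penalized, so $J(f,g)=\langle f,g\rangle-\int f\int g$ and $J(f)=J(f,f)$. Throughout, $p\in H$ and $X$ has a density between positive constants $C_1$ and $C_2$. Unless stated otherwise, $\lambda=\lambda(n)\in(0,1]$ is nonrandom and tends to zero. Define

$$\ell=\log\frac e\lambda,\qquad N=N(\lambda)=\lambda^{-\frac1{2m}}\Big(\log\frac e\lambda\Big)^{d-1},\qquad r=\Big[N\Big(\lambda+\frac{\log n}n\Big)\Big]^{1/2}.$$

The nearly pure region is measured by

$$\omega=1-|f_0|=2\min(p,1-p),\qquad \mu(t)=\Pr\{\omega(X)\le t\}.$$

**Theorem 2.1** *There is a constant $K$, depending only on $m,d,C_1,C_2$ and an upper bound for $J(f_0)$, with the following property. Let $\gamma=N\mu(Kr)$. If $(1+\gamma)^{2m}r\to0$, then*

$$\int(\hat f-f_0)^2=O_p\big[(1+\gamma)^{4m+1}(\lambda+N/n)\big],\qquad \|\hat f-f_0\|_\infty=O_p\big[(1+\gamma)^{2m}r\big].$$

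To make this explicit, consider the condition

$$\mu(t)\le At^\kappa\quad\text{for all }t>0.\tag{3}$$

This is the small value bound, introduced by Bos and Schmidt-Hieber (2022) for the cross-entropy loss. Put

$$\kappa_m=\frac2{2m-1},\qquad r_n=\Big(\frac{\log n}n\Big)^{\frac{2m-1}{4m}}(\log n)^{\frac{d-1}2}.$$

**Corollary 2.1** *Assume (3) with $\kappa>\kappa_m$, and let $\lambda\ge n^{-1}\log n$. Then*

$$\int(\hat f-f_0)^2=O_p(\lambda+N/n),\qquad\|\hat f-f_0\|_\infty=O_p(\sqrt{\lambda N}).$$

*In particular, $\lambda=n^{-1}\log n$ gives $\|\hat f-f_0\|_\infty=O_p(r_n)$. For $\kappa=\kappa_m$ the same bounds hold up to powers of $\ell$.*

**Theorem 2.2** *There is $c>0$ such that, for all large $n$ and every estimator $\bar f$, some $f_0$ with $J(f_0)\le1$ and $|f_0|\le1/2$ satisfies $\Pr\{\|\bar f-f_0\|_\infty\ge cr_n\}\ge1/2$.*

**Remark 2.1** The proof of Corollary 2.1 uses $p$ only through $A$, $\kappa$ and a bound on $J(f_0)$. The result is therefore uniform over such classes. By Theorem 2.2 the rate $r_n$ is minimax optimal, including its logarithmic factor.

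**Remark 2.2** If $0<p<1$ and $r\to0$, then $\gamma=0$ for large $n$. Thus Theorem 2.1 contains Lin's theorem, with his restriction on $\lambda$ weakened to $N\log n=o(n)$. The best sup norm exponent improves from $(2m-1)/(4m+2)$ to $(2m-1)/(4m)$. For $m=2$ this is an improvement from $3/10$ to $3/8$.

**Remark 2.3** The choice $\lambda=n^{-1}\log n$ and the pointwise treatment of (2) follow Tuo and Zou (2024). Adapting them to tensor products and adding Lin's coincidence argument gives the case $\gamma=0$. The new step is to control $\hat f-\tilde f$ when the two differ. For this we absorb a set of small measure into a sup norm inequality. The same device links Nikol'skii and Remez inequalities in Temlyakov and Tikhonov (2017).

As an example, suppose $\omega$ vanishes at finitely many points and grows at least quadratically away from them. Then (3) holds with $\kappa=d/2$, and Corollary 2.1 applies whenever $m,d\ge2$.

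## 3 SVMs with a thick nearly pure region

Now let $0<\kappa<\kappa_m$. The usual bandwidth $\lambda^{1/(2m)}$ is replaced by the polynomially larger quantity

$$V=\lambda^{\frac{2\kappa}{(2m+1)\kappa+2}}.$$

For the upper bounds we assume

$$N/(n\lambda)=O(1).\tag{4}$$

This covers the $\lambda$ that optimizes Lin's $L_2$ bound, and all larger $\lambda$.

**Theorem 3.1** *Assume (3) with $0<\kappa<\kappa_m$, and (4). Then, for some $c=c(m,d,\kappa)$,*

$$\int(\hat f-f_0)^2=O_p(V^{2m}\ell^c),\qquad\|\hat f-f_0\|_\infty=O_p(V^{m-1/2}\ell^c).$$

**Theorem 3.2** *Let $d\ge2$ and $0<\kappa<\kappa_m$. There are a fixed $p\in H$ satisfying (3) for some $A$, and constants $c,\delta>0$, such that the following hold with probability tending to one.*

*(i) For any given sequence $\lambda\to0$, we have $\|\hat f-f_0\|_\infty\ge V^{m-1/2}\ell^{-c}$. Under (4), we also have $\int(\hat f-f_0)^2\ge V^{2m}\ell^{-c}$.*

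*(ii) Writing $\hat f_\lambda$ for the solution of (1),*

$$\inf_{\lambda>0}\|\hat f_\lambda-f_0\|_\infty\ge n^\delta r_n.$$

**Remark 3.1** Hence both exponents in Theorem 3.1 are exact for $d\ge2$, and both of Lin's bounds fail below $\kappa_m$. Part (ii) covers every data-driven choice of $\lambda$. The loss in rate is specific to the SVM, since $\tilde f$ attains $r_n$ for every $p\in H$ by Lemma A.2.

**Remark 3.2** The lower bounds use the kernel specified in Section 2 and need two coordinates. We do not claim that the threshold is sharp for $d=1$. Below the threshold we have not determined the powers of $\ell$, or the exact order of the infimum in (ii).

## 4 SVMs with no condition on the range of $p$

If $p$ equals one on an open set, even consistency can fail. This disproves the conjecture in Remark 2.2 of Lin (1999) in a strong form.

**Theorem 4.1** *For $d\ge2$ and every $m$, there are an infinitely differentiable $p$ and $c>0$ such that, almost surely, $\int|\hat f-f_0|\ge c$ for all $n$ and all $\lambda>0$.*

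The conjecture becomes true under (4) if the error is weighted by the conditional variance $1-f_0^2=4p(1-p)$.

**Theorem 4.2** *Under (4), for every $p\in H$,*

$$\int(1-f_0^2)^2(\hat f-f_0)^2=O_p(\lambda),\qquad\|(1-f_0^2)(\hat f-f_0)\|_\infty=O_p(\sqrt{\lambda N}).$$

One might suspect that the failures above come only from harmless overshoot beyond $\pm1$. The next theorem shows that truncation does not restore the sup norm bound.

**Theorem 4.3** *Let $m\ge2$.*

*(i) Under (4), for every $p\in H$, we have $\|\pi(\hat f)-f_0\|_\infty=O_p(\lambda^{1/(d+2)})$.*

*(ii) For $d\ge2$ there are $p\in H$ and $c>0$ such that, whenever $N/(n\lambda)\to0$,*

$$\Pr\{\|\pi(\hat f)-f_0\|_\infty\ge c\lambda^{1/(d+1)}\}\to1.$$

So the worst case exponent of $\lambda$ for the truncated SVM lies between $1/(d+2)$ and $1/(d+1)$, however large $m$ is. For least squares the exponent is at least $3/8$ in every dimension, up to logarithms.

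## Appendix

We write $P_n$ for the sample average, $\|g\|_n^2=P_ng^2$, $\xi_i=y_i-f_0(x_i)$ and $\Delta=\hat f-f_0$. Constants $C$ may change from line to line. The first order condition for (1) is

$$P_n[\psi_y(\hat f)g]+\lambda J(\hat f,g)=0,\qquad g\in H.\tag{5}$$

We use three standard facts about $H$:

- $|g(x)-g(x')|\le CJ(g)^{1/2}|x-x'|^{1/2}$.
- For $m\ge2$, functions in $H$ are continuously differentiable and $\|\nabla g\|_\infty\le CJ(g)^{1/2}$.
- $\|fg\|\le C\|f\|\|g\|$.

They follow from the one-dimensional Sobolev embedding applied in each coordinate, together with the Leibniz rule for the third.

**Lemma A.1** *Let $\eta=\eta(n)\in(0,1]$ satisfy $N(\eta)\log n=o(n)$. With probability tending to one, for all $g\in H$,*

$$\|g\|_\infty^2\le CN(\eta)\big[\|g\|_n^2+\eta J(g)\big],\qquad\int g^2\le C\big[\|g\|_n^2+\eta J(g)\big].$$

Proof: Higher order reflection and a cutoff extend functions on $[0,1]$ to functions of period 3, boundedly in both $L_2$ and $H^m$. Apply this in each coordinate and expand in a Fourier series. Put $w_k=\prod_j(1+|k_j|)$ for $k\in\mathbb Z^d$. Since $\#\{k:w_k\le Q\}\le CQ(\log eQ)^{d-1}$, dyadic summation gives $\sum_k(1+\eta w_k^{2m})^{-1}\le CN(\eta)$. By Cauchy–Schwarz and $\|g\|^2\le J(g)+\int g^2$,

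$$\|g\|_\infty^2\le CN(\eta)\big[Eg(X)^2+\eta J(g)\big].\tag{6}$$

Take the bracket in (6) as a squared Hilbert norm on $H$, and let $k_x$ represent evaluation at $x$. Then $k_x$ has squared norm at most $CN(\eta)$, and $E\,k_X\otimes k_X\le I$.

Theorem 3.1 of Rudelson and Vershynin (2007) states the following. For $n$ independent copies of a random vector $k$ of norm at most $M$ with $\|E\,k\otimes k\|_{\rm op}\le1$,

$$E\|P_nk\otimes k-E\,k\otimes k\|_{\rm op}\le CM\sqrt{\log n/n},$$

provided the right side is less than one. The constant is absolute, so the result passes to separable Hilbert spaces by finite-dimensional projection. Hence, with probability tending to one, $|\|g\|_n^2-Eg(X)^2|$ is at most half the bracket in (6) for all $g$. Both claims follow. ∎

**Lemma A.2** *If $r\to0$, then $\int(\tilde f-f_0)^2=O_p(\lambda+N/n)$. Moreover $\|\tilde f-f_0\|_\infty\le C_0r$ with probability tending to one, where $C_0$ depends only on $m,d,C_1,C_2$ and a bound on $J(f_0)$.*

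Proof: Condition on a design for which Lemma A.1 holds with $\eta=\lambda$. Let $Q(f,g)=P_n[fg]+\lambda J(f,g)$ and $Q(g)=Q(g,g)$. The $Q$-representer $k_x$ of evaluation at $x$ satisfies $Q(k_x)\le CN$. The normal equations give $\tilde f-f_0=e_0+e$, where

$$Q(e_0,g)=-\lambda J(f_0,g),\qquad Q(e,g)=P_n[\xi g].$$

Thus $Q(e_0)\le\lambda J(f_0)$. Also $e=n^{-1}\sum_i\xi_ik_{x_i}$, so $EQ(e)\le CN/n$. This proves the $L_2$ bound, and gives $\|e_0\|_\infty\le C\sqrt{\lambda N}$.

Since $e(x)=P_n[\xi k_x]$ and $\|k_x\|_n^2\le CN$, Hoeffding's inequality gives

$$\Pr\{|e(x)|>t\}\le2\exp[-nt^2/(CN)].$$

Further, $Q(e)=P_n[\xi e]\le2Q(e)^{1/2}$, so $J(e)\le4/\lambda\le4n^{2m}$ for large $n$. Therefore $\|e\|_\infty$ is within $C/n$ of the maximum of $|e|$ on a grid of mesh $n^{-2m-2}$. A union bound gives $\|e\|_\infty\le C\sqrt{N\log n/n}$ with probability tending to one. ∎

**Proof of Theorem 2.1:** Take $K=C_0+1$ and work on the event of Lemma A.2. Put

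$$u=\hat f-\tilde f,\qquad T=\|u\|_\infty,\qquad B=\{\omega\le Kr\},\qquad\beta=P_n(B).$$

Outside $B$ we have $|\tilde f|\le1-r$. Everywhere we have $(y\tilde f-1)_+\le C_0r$. Subtracting the normal equation of (2) from (5), with $g=u$, gives

$$P_n[(\psi_y(\hat f)-\psi_y(\tilde f))u]+\lambda J(u)=P_n[y(y\tilde f-1)_+u]\le C_0r\beta T.$$

Every summand on the left is nonnegative. Outside $B$, Lemma 1.1 gives

$$u^2\le(1+T/r)(\psi_y(\hat f)-\psi_y(\tilde f))u.$$

Hence $\|u\|_n^2\le\beta T^2+C_0\beta(r+T)T$, and for every $\eta\ge\lambda$,

$$\|u\|_n^2+\eta J(u)\le C\beta\,(T^2+rT\eta/\lambda).\tag{7}$$

Fix $M>1$. By Markov's inequality, $\beta\le M\gamma/N$ with probability at least $1-1/M$. Take $\eta=\lambda[M'(1+\gamma)]^{2m}$ with a constant $M'\ge1$. Since $\lambda\le r$, the hypothesis gives $\eta\to0$. Also $N(\eta)\le N/[M'(1+\gamma)]$, so $N(\eta)\beta\le M/M'$.

If $M'$ is a large enough multiple of $M$, Lemma A.1 and (7) give $T^2\le\frac12(T^2+rT\eta/\lambda)$. Therefore

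$$T\le r\eta/\lambda,\qquad\int u^2\le C\beta(r\eta/\lambda)^2\le C_M(1+\gamma)^{4m+1}\Big(\lambda+\frac{\log n}n\Big).$$

For large $n$, either $\lambda\ge n^{-1}\log n$ or $N\ge\log n$, so $n^{-1}\log n\le\lambda+N/n$. Since $M$ is arbitrary, Lemma A.2 completes the proof. ∎

**Proof of Corollary 2.1:** Here $r^2\le2\lambda N$, so

$$\gamma\le CN(\lambda N)^{\kappa/2}=C\lambda^{\frac{(2m-1)\kappa-2}{4m}}\ell^{(d-1)(1+\kappa/2)}.$$

This tends to zero if $\kappa>\kappa_m$, and is at most a power of $\ell$ if $\kappa=\kappa_m$. In both cases Theorem 2.1 applies. ∎

**Proof of Theorem 2.2:** Let $Q=(n/\log n)^{1/(2m)}$. Let $\Gamma$ be the set of vectors $k$ of positive integers with $\prod_jk_j\le Q$, so that $|\Gamma|\asymp Q(\log Q)^{d-1}$. Put

$$F(x)=\sum_{k\in\Gamma}\prod_j\cos(2\pi k_jx_j).$$

Then $F$ is even, $F(0)=\|F\|_\infty=|\Gamma|$ and $\int F^2\le|\Gamma|$. The set $\{F>|\Gamma|/2\}$ has measure at most $4/|\Gamma|$ on the torus. We can therefore choose, one at a time, $M\ge|\Gamma|/4$ points such that $F(z-z')\le|\Gamma|/2$ for any two of them.

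For these points let $f_z=aF(\cdot-z)$, where $a^2|\Gamma|=c_0n^{-1}\log n$. The functions $f_z$ are separated in sup norm by $a|\Gamma|/2\asymp r_n$, and $|f_z|\le1/2$ for large $n$. The summands of $f_z$ are orthogonal in $H$, so

$$J(f_z)\le(2\pi)^{2md}Q^{2m}a^2|\Gamma|\le1$$

for small $c_0$.

The Kullback–Leibler divergence of the sample under $f_z$ from the sample under $f_0=0$ is at most $nEf_z(X)^2\le C_2c_0\log n$. By Fano's inequality, any rule for identifying $z$ has maximal error probability at least $1-(C_2c_0\log n+\log2)/\log M$. For large $n$ we have $\log M\ge(\log n)/(4m)$, so this exceeds $1/2$ if $c_0$ is small. Apply this to the rule that selects the $f_z$ nearest to $\bar f$. ∎

**Lemma A.3** *Assume (4), and let $S=P_n[(\pi(\hat f)-f_0)\Delta]$. Then*

$$\|\Delta\|=O_p(1),\quad S=O_p(\lambda),\quad P_n[\omega\Delta^2]=O_p(\lambda),\quad P_n[\xi\Delta]=O_p(\sqrt{\lambda N/n}).$$

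Proof: Condition (4) gives $1/\lambda=O(n)$, hence $N\log n=o(n)$. So Lemma A.1 applies to any sequence $\eta\in[\lambda,1]$.

Let $R_x$ represent evaluation at $x$ in $H$. For a weight $w$, put $\Sigma_w=P_n[wR_x\otimes R_x]$. Define

$$\Xi^2=\sup_{g\ne0}\frac{(P_n[\xi g])^2}{P_n[\omega g^2]+\lambda\|g\|^2}.$$

We have $\operatorname{Var}(\xi\mid X)=1-f_0^2\le2\omega$ and $\Sigma_\omega\le\Sigma_1$. By monotonicity of eigenvalues, on the event of Lemma A.1,

$$E(\Xi^2\mid x_1,\dots,x_n)\le\frac2n\operatorname{tr}[(\Sigma_\omega+\lambda)^{-1}\Sigma_\omega]\le\frac2n\operatorname{tr}[(\Sigma_1+\lambda)^{-1}\Sigma_1]\le\frac{CN}n.$$

In the last step we used that the trace is the sample average of $\sup_gg(x)^2/(\|g\|_n^2+\lambda\|g\|^2)$. Thus $\Xi=O_p(\sqrt{N/n})$, and $z=\Xi/\sqrt\lambda=O_p(1)$.

Next, $\hat f$ takes a value in $[-1,1]$. Indeed, if $\hat f>1$ everywhere, then (5) with $g=1$ forces all labels to equal 1, and then $\hat f\equiv1$ by convention. The case $\hat f<-1$ is symmetric. Consequently $\rho=\|\Delta\|$ satisfies $\rho\le C[1+J(\Delta)^{1/2}]$.

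Lemma 1.1 gives

$$P_n[\omega\Delta^2]\le(1+\|\Delta\|_\infty)S\le(1+C\rho)S.$$

Since $\psi_y(f_0)=-\xi$, equation (5) with $g=\Delta$ and Lemma 1.1 give

$$S+\lambda J(\Delta)\le P_n[\xi\Delta]-\lambda J(f_0,\Delta)\le\Xi\,[(1+C\rho)S+\lambda\rho^2]^{1/2}+C\lambda\rho.$$

Dividing by $\lambda$ and using $ab\le(a^2+b^2)/2$, we get

$$\frac S{2\lambda}+J(\Delta)\le\frac{z^2}2(1+C\rho)+(z+C)\rho.$$

The right side is $O_p(1)[1+J(\Delta)^{1/2}]$. This proves the first two claims. The other two follow from the bound on $P_n[\omega\Delta^2]$ and the definition of $\Xi$. ∎

**Proof of Theorem 3.1:** Put $s=1/\kappa$, so that $V^{s+m+1/2}=\lambda$. Let

$$\eta=V^{2m}\ge\lambda,\qquad\tau=[N(\eta)\ell]^{-s},\qquad\beta=P_n(\omega\le\tau),\qquad T=\|\Delta\|_\infty.$$

By (3) and Markov's inequality, $N(\eta)\beta=o_p(1)$. By Lemma 1.1,

$$\|\Delta\|_n^2\le\beta T^2+(1+T/\tau)S.$$

Insert this in Lemma A.1, absorb the term $CN(\eta)\beta T^2$, and use Lemma A.3. We obtain $T^2\le O_p(1)N(\eta)(\eta+\lambda T/\tau)$. Since $V^{-1}\le N(\eta)\le V^{-1}\ell^{d-1}$,

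$$T=O_p\big[\sqrt{\eta N(\eta)}+\lambda N(\eta)/\tau\big]=O_p(V^{m-1/2}\ell^c).$$

The second inequality of Lemma A.1 now gives

$$\int\Delta^2\le O_p(1)\big[T^2/N(\eta)+\lambda T/\tau+\eta\big],$$

which is $O_p(V^{2m}\ell^c)$ after enlarging $c$. ∎

The next two proofs share some notation. Suppose $\varphi(x)=\varphi_1(x_1)\varphi_2(x_2)$, where each factor either equals 1 or is smooth with compact support in $(0,1)$. Put $L\varphi_j=\int\varphi_j+(-1)^m\varphi_j^{(2m)}$. Integration by parts gives

$$J(g,\varphi)=\int g(x)\Big[L\varphi_1(x_1)L\varphi_2(x_2)-\int\varphi\Big]dx,\tag{8}$$

first for product functions $g$ and then, by density, for all $g\in H$. If $\varphi\ge0$ and $f_0=1-w$, then discarding the positive labels in (5) gives

$$J(\Delta,\varphi)\ge J(w,\varphi)-\lambda^{-1}(2+\|\Delta\|_\infty)P_n[1\{y=-1\}\varphi].\tag{9}$$

Fix smooth nonnegative functions $\chi$ and $b$, compactly supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. Normalize them so that $\int(b^{(m)})^2=1$ and $\int\chi\int b=1$. Then $\langle b,\chi\rangle=1$.

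**Proof of Theorem 4.1:** Take $w=\varepsilon b(x_1)b(x_2)$, with $\varepsilon>0$ so small that $w\le1$. Take $\varphi=\chi(x_1)b(x_2)$. Then

$$J(w,\varphi)=\varepsilon\Big[\langle b,b\rangle-\Big(\int b\Big)^2\Big]=\varepsilon.$$

On the support of $\varphi$ we have $p=1$, so almost surely no negative label occurs there. Thus (9) gives $J(\Delta,\varphi)\ge\varepsilon$ for all $n$ and $\lambda$. By (8), $J(\Delta,\varphi)\le C\int|\Delta|$. ∎

**Proof of Theorem 3.2:** Let $s=1/\kappa>m-\frac12$ and $b_k(t)=2^{-k(m-1/2)}b(2^kt)$. The $b_k$ have disjoint supports, and $\int(b_k^{(m)})^2=1$. Hence

$$w(x)=\varepsilon\Big[x_2^s+b(x_1)\sum_{k\ge1}k^{-1}b_k(x_2)\Big]$$

belongs to $H$. Choose $\varepsilon>0$ so that $w\le1$, and let $f_0=1-w$. Then $\omega=w\ge\varepsilon x_2^s$, so (3) holds.

(i) Let $\varphi=\chi(x_1)b_k(x_2)$. For large $k$,

$$J(w,\varphi)=\varepsilon\Big[\int\chi\int(t^s)^{(m)}b_k^{(m)}+\frac1k\Big]=\varepsilon\Big[O(2^{-k(s-m+1/2)})+\frac1k\Big]\ge\frac\varepsilon{2k}.$$

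On the support of $\varphi$ we have $1-p=\varepsilon x_2^s/2$. Therefore

$$EP_n[1\{y=-1\}\varphi]\le C2^{-k(s+m+1/2)}.$$

Choose $k$ with $2^{-k(s+m+1/2)}\asymp\lambda/\ell^2$, so that $k\asymp\ell$. By Markov's inequality, with probability tending to one,

$$P_n[1\{y=-1\}\varphi]\le\varepsilon\lambda/(12k).$$

On this event, (9) shows that either $\|\Delta\|_\infty>1$ or $J(\Delta,\varphi)\ge\varepsilon/(4k)$. This alternative holds simultaneously for the solutions at all smoothing parameters $\lambda'\ge\lambda$. By (8),

$$|J(\Delta,\varphi)|\le C2^{k(m-1/2)}\|\Delta\|_\infty,\qquad|J(\Delta,\varphi)|\le C2^{km}\Big(\int\Delta^2\Big)^{1/2}.$$

Since $2^{-k}\asymp V\ell^{-2/(s+m+1/2)}$, the sup norm bound follows. Under (4), Theorem 3.1 gives $\Pr\{\|\Delta\|_\infty>1\}\to0$, and the $L_2$ bound follows too.

(ii) Put

$$\theta=\frac{m-1/2}{s+m+1/2},\qquad\theta_0=\frac{2m-1}{4m},$$

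so that $\theta<\theta_0$. Fix $a\in(0,1)$ with $(1+a)\theta<\theta_0$, and let $\lambda_1=n^{-1-a}$. By the simultaneous statement in (i), with probability tending to one,

$$\inf_{\lambda\ge\lambda_1}\|\hat f_\lambda-f_0\|_\infty\ge n^{-(1+a)\theta}(\log n)^{-C}.$$

For $\lambda<\lambda_1$, let $h=\lambda_1^{1/(2m)}$ and $\varphi(x)=b((x_2-\frac12)/h)$. On the support of $\varphi$ we have $\omega\ge\varepsilon2^{-s}$. If $\|\Delta\|_\infty\le\varepsilon2^{-s}$, then $\psi_y(\hat f)=\Delta-\xi$ there. In that case (5), (8) and $J(\varphi)^{1/2}=h^{1/2-m}$ give

$$|P_n[\xi\varphi]|=|P_n[\Delta\varphi]+\lambda J(\Delta,\varphi)+\lambda J(f_0,\varphi)|\le(P_n\varphi+Ch)\|\Delta\|_\infty+Ch^{m+1/2}.$$

Here $P_n\varphi=O_p(h)$ and $h^{m+1/2}=n^{-a/2}\sqrt{h/n}$. The variables $\xi_i\varphi(x_i)$ are bounded and centered, with variance of order $h$, and $nh\to\infty$. By Lindeberg's theorem, $P_n[\xi\varphi]$ is asymptotically normal with standard deviation of order $\sqrt{h/n}$.

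Neither $P_n[\xi\varphi]$ nor $P_n\varphi$ depends on $\lambda$. So with probability tending to one,

$$\inf_{\lambda<\lambda_1}\|\hat f_\lambda-f_0\|_\infty\ge\frac{(nh)^{-1/2}}{\log n}=\frac{n^{-\theta_0+a/(4m)}}{\log n}.$$

Both lower bounds exceed $n^\delta r_n$ for a small $\delta>0$ and large $n$. ∎

**Proof of Theorem 4.2:** Let $g=(1-f_0^2)\Delta$. By Lemma A.3,

$$\|g\|\le C\|\Delta\|=O_p(1),\qquad\|g\|_n^2\le4P_n[\omega\Delta^2]=O_p(\lambda).$$

Apply Lemma A.1 with $\eta=\lambda$. ∎

**Proof of Theorem 4.3:** (i) By Lemma A.3, the function $e=\pi(\hat f)-f_0$ has Lipschitz constant $O_p(1)$, and $\|e\|_n^2\le S=O_p(\lambda)$. Divide $[0,1]^d$ into cubes of side $h\asymp\lambda^{1/(d+2)}$. By (4), $nh^d$ grows at least as a positive power of $1/\lambda$. Chernoff's bound then shows that, with probability tending to one, every cube contains at least $C_1nh^d/2$ sample points.

Each cube thus contains a point at which $e^2\le2S/(C_1h^d)=O_p(h^2)$. The Lipschitz bound gives $\|e\|_\infty=O_p(h)$.

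(ii) We construct $p$ so that $\hat f$ tends to a function $f^\dagger$ which exceeds 1 near the origin except at the origin itself, where the penalty pulls it down.

*Step 1: univariate factors.* Let $G$ be the subspace of $H^m([0,1])$ of functions vanishing on $[\frac12,1]$. Given real $\alpha,\beta$ and $\zeta\ne0$, define

$$Z(x)=\int_x^{1/2}\frac{(t-x)^{m-1}}{(m-1)!}\Big[\alpha\frac{t^m}{m!}+\beta\frac{t^{m-1}}{(m-1)!}\Big]dt,\qquad0\le x\le\tfrac12.$$

Continue $Z$ to $(\frac12,1]$ by a smooth function that vanishes near $\frac12$ and satisfies

$$\int_0^1Z=-\alpha,\qquad Z(1)=\zeta,\qquad Z^{(j)}(1)=Z^{(j)}(0)\quad(1\le j\le m-2).$$

Then $Z\in H^m([0,1])$. For $\varphi\in G$, integration by parts gives $\int Z^{(m)}\varphi^{(m)}=\alpha\int\varphi+\beta\varphi(0)$. Hence

$$\langle Z,\varphi\rangle=[\beta+Z(0)-\zeta]\,\varphi(0).$$

We use three such functions.

| | $\alpha$ | $\beta$ | $\zeta$ | $\langle Z,\varphi\rangle$ |
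|---|---|---|---|---|
| $Z_1$ | $0$ | $1$ | $Z_1(0)>0$ | $\varphi(0)$ |
| $Z_2$ | $0$ | $0$ | $-1$ | $\varphi(0)$ |
| $Z_3$ | $4m$ | $-1$ | $Z_3(0)-1<0$ | $0$ |

On $[0,\frac12]$ we have $Z_1\ge0$, $Z_2=0$ and $Z_3\ge0$, and $0<Z_3(0)<1$. To check the claims about $Z_3$, note that $Z_3(x)$ is the integral over $[0,\frac12]$ of $4t-1$ against the nondecreasing weight $(t-x)_+^{m-1}t^{m-1}/[(m-1)!]^2$, and that $4t-1$ is odd about $\frac14$.

*Step 2: the function $p$.* Let $Z_0=Z_11_{[0,1/2]}\in G$. Let $v$ be smooth, zero on $[0,\frac12]$, positive on $(\frac12,1)$, and vanishing to infinite order at 1. Define

$$u=Z_2(x_1)\prod_{j\ge2}Z_1(x_j)+\sum_{i=1}^2Z_3(x_i)\Big(\sum_{j\ne i}x_j\Big)\prod_{j\ne i}Z_0(x_j)+A_1Z_3(x_1)v(x_2)-A_2\sum_jv(x_j).$$

Since $\int Z_3\ne0$, we can choose $A_1$ so that the first three terms together have integral zero. For $\varphi\in G$ we have $\langle v,\varphi\rangle=\int v\int\varphi$, so the last term is $J$-orthogonal to $\bigotimes^dG$. The table therefore gives

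$$J(u,\varphi)=\varphi(0),\qquad\varphi\in\textstyle\bigotimes^dG.\tag{10}$$

Let $U=[0,\frac12]^d$. The space $\bigotimes^dG$ consists exactly of the functions in $H$ that vanish outside $U$, because $G^\perp$ is the closed span of the kernel sections at points of $[\frac12,1]$. On $U$ only the second term of $u$ survives. So $u\ge0$ on $U$, $u1_U\in H$, $u(0)=0$, and every first partial derivative of $u$ is positive at 0.

Choose $\sigma\in(0,\frac14)$ so that $Z_1,Z_2,Z_3$ vanish on $[\frac12,\frac12+\sigma]$ and have constant signs on $[1-\sigma,1]$. If some coordinate of $x$ lies in $[\frac12+\sigma,1-\sigma]$, then $u(x)<0$ for all large $A_2$, uniformly in $x$. At every other $x\notin U$, the first two terms of $u$ are nonpositive, and the last two sum to at most $-\sum_jv(x_j)$ for large $A_2$. Fix such an $A_2$. Then $u\le0$ outside $U$, with strict inequality on a dense subset of the complement of $U$.

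Put $f^\dagger=1+\varepsilon u$ and

$$f_0=\min(f^\dagger,1)=f^\dagger-\varepsilon u1_U\in H,$$

with $\varepsilon>0$ so small that $f_0\ge0$.

*Step 3: convergence to $f^\dagger$.* Let $t=c\lambda^{1/(d+1)}$, $\mathcal E=\{\hat f(0)\ge1-t\}$ and $D=\hat f-f^\dagger$. Since $f_0(0)=1$, it suffices to show that $\Pr(\mathcal E)\to0$ for small $c$.

Almost surely, $\psi_y(f^\dagger)=-\xi$ and $\xi D=\xi\Delta$ at every sample point, because $y=1$ and $\xi=0$ on $U$. By (5), the monotonicity of $\psi_y$ and Lemma A.3,

$$J(D)+J(f^\dagger,D)\le\lambda^{-1}P_n[\xi\Delta]=o_p(1).\tag{11}$$

Consider any bounded sequence $D_k$ in $H$ with $(1-f_0^2)D_k\to0$ uniformly and $\liminf D_k(0)\ge0$. Every weak limit point vanishes outside $U$ and is nonnegative at 0. By (10) and weak compactness, $\liminf J(f^\dagger,D_k)\ge0$.

Lemma A.3 gives $\|D\|=O_p(1)$, and Theorem 4.2 gives $\|(1-f_0^2)D\|_\infty=o_p(1)$. On $\mathcal E$ we also have $D(0)\ge-t$. The preceding observation thus shows that the negative part of $J(f^\dagger,D)1_{\mathcal E}$ is $o_p(1)$. By (11), $J(D)1_{\mathcal E}=o_p(1)$, and so $\|\nabla D\|_\infty1_{\mathcal E}=o_p(1)$.

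*Step 4: the error at the origin.* Choose $c_1>0$ and a cube $U'=[0,a]^d\subset U$ on which all first partial derivatives of $f^\dagger$ are at least $2c_1$. Choose a smooth $\varphi$ supported in $U'$, with $0\le\varphi\le1$ and $\varphi(0)=1$.

On $\mathcal E$, apart from an event of probability tending to zero, Step 3 and (10) give

$$J(\hat f,\varphi)\ge\varepsilon/2,\qquad\hat f(x)\ge1-t+c_1\sum_jx_j\quad(x\in U').$$

Since $nt^d\to\infty$, we may also assume $P_n([0,t/c_1]^d)\le2C_2(t/c_1)^d$. All labels in $U'$ equal 1, so (5) yields

$$\frac{\varepsilon\lambda}2\le\lambda J(\hat f,\varphi)=P_n[(1-\hat f)_+\varphi]\le2C_2c_1^{-d}t^{d+1}=2C_2c_1^{-d}c^{d+1}\lambda.$$

This is impossible for small $c$. Hence $\Pr(\mathcal E)\to0$. ∎

## References

[1] Bartlett, P.L., and Tewari, A., "Sparseness vs Estimating Conditional Probabilities: Some Asymptotic Results", *Journal of Machine Learning Research*, Vol. 8, 775-790, 2007.

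[2] Bos, T., and Schmidt-Hieber, J., "Convergence Rates of Deep ReLU Networks for Multiclass Classification", *Electronic Journal of Statistics*, Vol. 16, 2022.

[3] Fischer, S., and Steinwart, I., "Sobolev Norm Learning Rates for Regularized Least-Squares Algorithms", *Journal of Machine Learning Research*, Vol. 21, 2020.

[4] Kalogridis, I., "Generalized Nonparametric Regression in Reproducing Kernel Hilbert Spaces: Consistency and Rates of Convergence", arXiv:2606.22993, 2026.

[5] Lin, Y., "Support Vector Machines and the Bayes Rule in Classification", Technical Report 1014, Department of Statistics, University of Wisconsin, Madison, 1999.

[6] Lin, Y., "Tensor Product Space ANOVA Models", *The Annals of Statistics*, Vol. 28, 734-755, 2000.

[7] Peng, J., "Sup-Norm Convergence Rates of Nonparametric Least Squares Estimators via Local Perturbations", arXiv:2612.09358, 2026.

[8] Rudelson, M., and Vershynin, R., "Sampling from Large Matrices: An Approach through Geometric Functional Analysis", *Journal of the ACM*, Vol. 54(4), 2007.

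[9] Steinwart, I., "Sparseness of Support Vector Machines", *Journal of Machine Learning Research*, Vol. 4, 1071-1105, 2003.

[10] Steinwart, I., and Christmann, A., *Support Vector Machines*, Springer, 2008.

[11] Temlyakov, V., and Tikhonov, S., "Remez-Type Inequalities for the Hyperbolic Cross Polynomials", *Constructive Approximation*, Vol. 46, 2017; arXiv:1606.03773.

[12] Tuo, R., and Zou, L., "Asymptotic Theory for Linear Functionals of Kernel Ridge Regression", arXiv:2403.04248, 2024.

[13] Zhang, T., "Statistical Behavior and Consistency of Classification Methods Based on Convex Risk Minimization", *The Annals of Statistics*, Vol. 32, 56-85, 2004.
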